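\documentclass[a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand\lang{\mathcal{L}}
\newcommand\CHC{\mathcal{S}}
\newcommand\seq[1]{\widetilde{#1}}
\newcommand\size[1]{\lVert #1\rVert}
\newcommand\rank{\mathit{rank}}
\newcommand\Next{\mathit{Next}}
\newcommand\Rev{\mathit{Rev}}
\newcommand\false{\mathit{false}}
\newcommand\imp{\Rightarrow}
\newcommand\dl{\mathrel{\#}}

\title{A Short Decidability Proof for the Existence of\\ CSTP-Models of Horn Clauses over Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conjunctive solvable tuple patterns (CSTPs) describe relations between words and serve as invariants of list programs.
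Kobayashi, Sato, Shinohara, and Yoshinaka proved that one can decide whether a finite set of Horn clauses over words has a model described by CSTPs, when the constraints are Boolean combinations of word equations and membership tests for solvable patterns.
Their proof builds a learning algorithm and establishes its soundness, completeness, and convergence.
We give a direct proof that needs no learner.
Its main step is that a refuted conjunct can be replaced by all sufficiently short solvable patterns with one more variable.
The proof covers finite and countably infinite alphabets with at least two letters, with or without reversal, and it computes the least CSTP-model of the definite clauses.
The only result it imports is the decidability of word equations, with reversal when the clauses or patterns may use it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background}

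A safety proof for a list program usually needs an invariant that relates several lists. Take the following program.
\begin{quote}
\begin{verbatim}
let rec rev l = match l with [] -> [] | a::l' -> (rev l') @ [a]
let main l = assert(rev (rev l) = l)
\end{verbatim}
\end{quote}
Read lists as words over a finite alphabet $\Sigma$. The assertion is safe if some relation $\Rev$ satisfies these constrained Horn clauses (CHCs):
\begin{gather*}
\Rev(\epsilon,\epsilon).\qquad \Rev(l,r)\imp\Rev(al,ra)\quad(a\in\Sigma).\\
\Rev(l,r)\land\Rev(r,l')\land l\ne l'\imp\false.
\end{gather*}
One such relation is the set of instances of the pattern $(x,x^R)$, where $R$ denotes reversal.

Kobayashi, Sato, Shinohara, and Yoshinaka~\cite{KSSY} identified a class of such patterns, the \emph{solvable tuple patterns} (STPs), and studied their finite conjunctions (CSTPs).
Their main theorem~\cite[Theorem~5.1]{KSSY} says that it is decidable whether a system of CHCs over words has a model described by CSTPs.
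Checking one candidate model reduces to solving word equations.
The difficulty is to exclude infinitely many candidates when the answer is negative.

The proof in~\cite{KSSY}, the only earlier one we know, does this with a learner that rewrites matrices of sample words.
It relates this rewriting system to a second one on patterns, and deduces that the learner returns the least CSTP containing the samples.
It then simulates runs on a sample by runs on a subsample and normalizes the outputs, in order to show that the learner converges as samples are added.

\subsection{Our Approach}

We keep no samples, and maintain only a finite set of conjuncts for each predicate.
When a counterexample $\seq s$ refutes a conjunct $t$, we replace $t$ by \emph{all} STPs that have one more variable, are no longer than $t$ and $\seq s$ together, and use only their letters.
An $n$-ary STP has at most $n$ variables, so this process stops.

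Most of the new conjuncts are useless, and they need not even contain $\seq s$.
This does no harm, because extra conjuncts only make the candidate smaller, and we need only keep it below every CSTP-model.
To do so, we ensure that each conjunct $u$ of such a model is represented by a pattern obtained from $u$ by erasing variables.
If $\seq s$ refutes the representative, then $\seq s$ gives a nonempty value to some erased variable.
The length of $\seq s$ therefore bounds the number of occurrences of that variable, and restoring it produces one of the new conjuncts.

\subsection{Contributions and the Organization of This Paper}

We contribute the following, for the alphabets and constraints specified in Section~\ref{sec:stp}.
\begin{itemize}
\item A short proof that the least CSTP-model of a finite set of definite clauses over words is computable, and hence that the existence of a CSTP-model is decidable.
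One counting lemma (Lemma~\ref{lem:next}) and one loop invariant replace the learner, its correctness theorems~\cite[Theorems~2.1 and 3.1--3.3]{KSSY}, and its convergence analysis.
\item Proofs, from the same lemma, of the corresponding theorem for models given by single STPs and of the ascending chain condition for CSTPs.
\end{itemize}
The results themselves come from~\cite{KSSY}, and so does the method for checking a single candidate, which we reprove.
Our search is exhaustive. We claim no gain in efficiency, and we do not treat the set and multiset variants.

Section~\ref{sec:stp} defines STPs and proves the counting lemma.
Section~\ref{sec:chc} proves the main theorem, and Section~\ref{sec:ext} gives the two further consequences.
Section~\ref{sec:rel} credits earlier ideas and Section~\ref{sec:conc} concludes.
The reduction to word equations is in Appendix~\ref{sec:proofs}.

\section{Solvable Tuple Patterns}
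\label{sec:stp}

This section recalls the definitions from~\cite{KSSY} and establishes the facts about STPs that the main proof uses.

\subsection{Tuple Patterns and Solvability}

The alphabet $\Sigma$ has at least two letters. It is finite or countably infinite, and in the latter case we identify it with the integers.
A \emph{pattern} is a finite sequence of letters, variables $x$, and reversed variables $x^R$.
Reversal extends to patterns by $a^R=a$ for $a\in\Sigma$, $(x^R)^R=x$, and $(pq)^R=q^Rp^R$.
For the version without reversal, omit every mention of $R$; the proofs stay the same.

An $n$-ary \emph{tuple pattern} is a tuple $t=(p_1,\ldots,p_n)$ of patterns, taken up to renaming of variables.
Its language $\lang(t)\subseteq(\Sigma^*)^n$ consists of the tuples $\theta t$, where $\theta$ substitutes possibly empty words for the variables.
Its \emph{size} $\size t$ is the total length of $p_1,\ldots,p_n$; this notation also applies to a tuple $\seq s$ of words.
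Its \emph{rank} is the number of distinct variables in it, where $x^R$ counts as an occurrence of $x$.

\begin{definition}
\label{df:stp}
A \emph{cancellation} $t\leadsto t'$ removes a prefix or suffix $q$ from one component $p_j$ of $t$, where $q$ is a letter, or $q$ is $p_i$ or $p_i^R$ for some $i\ne j$.
A tuple pattern is \emph{trivial} if every component has the form $\epsilon$, $x$, or $x^R$, and no variable occurs twice.
It is an \emph{STP} if some sequence of cancellations makes it trivial.
A \emph{CSTP} is a finite conjunction of STPs of the same arity, and its language is the intersection of their languages.
\end{definition}

For instance, $(x,y,x^Ry)\leadsto(x,y,y)\leadsto(x,y,\epsilon)$, so $(x,y,x^Ry)$ is an STP.
We treat a CSTP as the set of its conjuncts, with the empty set standing for $(x_1,\ldots,x_n)$.

\begin{remark}
The rules of~\cite[Sections~3.1, 4.1, and A.2]{KSSY} require $q\ne\epsilon$ and also delete empty components.
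They define the same class.
Cancelling $\epsilon$ changes nothing, and an empty component takes part in no other step, so all deletions can be postponed to the end. \qed
\end{remark}

\subsection{Erasing and Restoring Variables}

An \emph{erasure} of a tuple pattern $u$ is obtained by substituting $\epsilon$ for some, possibly none, of its variables.
We write $t\sqsubseteq u$ if $t$ is an erasure of $u$. This implies $\lang(t)\subseteq\lang(u)$.

\begin{lemma}
\label{lem:basic}
An $n$-ary STP has rank at most $n$, and all its erasures are STPs.
It is decidable whether a tuple pattern is an STP.
\end{lemma}
\begin{proof}
A cancellation preserves the arity, and it preserves the rank because any variable of $q$ remains in $p_i$.
A trivial $n$-ary pattern has rank at most $n$.
Erasing variables commutes with concatenation and reversal, so it maps cancellations to cancellations and trivial patterns to trivial patterns.
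Finally, a cancellation that changes a pattern reduces its size, so exhaustive search decides solvability.
\end{proof}

For each arity $n\ge1$ we add a symbol $\bot$ with $\lang(\bot)=\emptyset$.
By convention it has rank $-1$, size $0$, and no letters, and $\bot\sqsubseteq u$ holds for every $u$.
Inside a CSTP it abbreviates $(a,\epsilon,\ldots,\epsilon)\land(\epsilon,\ldots,\epsilon)$ for a fixed letter $a$.

\begin{definition}
Let $t$ be an $n$-ary STP or $\bot$, and let $\seq s\in(\Sigma^*)^n$.
The set $\Next(t,\seq s)$ consists of the $n$-ary STPs $t'$ such that
\[
\rank(t')=\rank(t)+1,\qquad \size{t'}\le\size t+\size{\seq s},
\]
and every letter of $t'$ occurs in $t$ or in $\seq s$.
\end{definition}

This set is finite, and it is computable by Lemma~\ref{lem:basic}.

\begin{lemma}[one more variable]
\label{lem:next}
Let $u$ be an STP. If $t\sqsubseteq u$ and $\seq s\in\lang(u)\setminus\lang(t)$, then $t'\sqsubseteq u$ for some $t'\in\Next(t,\seq s)$.
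\end{lemma}
\begin{proof}
Write $\seq s=\theta u$.
If $t=\bot$, let $t'$ be $u$ with all variables erased.
It has rank $0$, and each of its components is a subsequence of the corresponding component of $\seq s$.

Otherwise $t$ is obtained by erasing a set $E$ of variables of $u$.
Since $\seq s\notin\lang(t)$, some $x\in E$ has $\theta x\ne\epsilon$.
Each occurrence of $x$ in $u$ contributes at least one letter to $\seq s$, so there are at most $\size{\seq s}$ occurrences.
Let $t'$ be $u$ with only $E\setminus\{x\}$ erased. It differs from $t$ just by these occurrences.

In both cases $t'$ is an STP by Lemma~\ref{lem:basic}, so it belongs to $\Next(t,\seq s)$.
\end{proof}

\begin{example}
Let $u=(x,y,x^Ry)$, $t=(\epsilon,\epsilon,\epsilon)$, and $\seq s=(a,b,ab)$.
Restoring $y$ gives $t'=(\epsilon,y,y)$, which still does not contain $\seq s$.
The set $\Next(t,\seq s)$ also contains patterns such as $(x,x,x)$ that are not erasures of $u$. \qed
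\end{example}

\subsection{Decision Problems}

An \emph{STP formula} is built with $\land$ and $\lor$ from atoms
\[
v=w,\qquad v\ne w,\qquad \seq w\in\lang(t),\qquad \seq w\notin\lang(t),
\]
where $v,w$ are patterns, $t$ is an STP, and $\seq w$ is a tuple of patterns of the same arity as $t$.
The variables of $t$ are local to $\lang(t)$, and all others range over $\Sigma^*$.
We use the following published result.

\begin{theorem}[Makanin~\cite{Makanin}; with reversal, Diekert, Guti\'errez, and Hagenah~\cite{DGH}]
\label{th:weq}
Given a finite alphabet $A$ and a Boolean combination of equations between patterns with letters in $A$, it is decidable whether some assignment of words over $A$ to the variables satisfies it.\footnote{This is Theorem~4 in the arXiv version of~\cite{DGH}, applied to the involution that fixes every letter.}
\end{theorem}

Appendix~\ref{sec:proofs} derives the next statement from it, following~\cite[Theorem~3.10]{KSSY}.

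\begin{lemma}
\label{lem:sat}
Satisfiability of STP formulas is decidable, and a satisfying assignment can be computed when one exists.
\end{lemma}

\section{Constrained Horn Clauses over Words}
\label{sec:chc}

A \emph{CHC over words} is a universally quantified implication
\[
P_1(\seq y_1)\land\cdots\land P_k(\seq y_k)\land\varphi\imp H\qquad(k\ge0),
\]
where the $P_i$ are predicate symbols, the $\seq y_i$ are tuples of variables, and $\varphi$ is an STP formula.
It is a \emph{definite clause} if $H$ has the form $P(\seq y)$, and a \emph{goal clause} if $H$ is $\false$.
A \emph{system} $\CHC$ is a finite set of CHCs, and $\CHC_D$ denotes its set of definite clauses.
We take all arities to be positive.\footnote{The only nullary CSTP denotes truth, so nullary predicates can be replaced by truth beforehand. To let them be false as well, admit $\bot$ in arity $0$; the proof then applies unchanged.}

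A \emph{CSTP-interpretation} $\Gamma$ assigns to each predicate $P$ a CSTP $\Gamma(P)$ of the same arity.
It is a \emph{CSTP-model} of a system if the relations $\lang(\Gamma(P))$ satisfy all its clauses.
We write $\Gamma\le\Delta$ if $\lang(\Gamma(P))\subseteq\lang(\Delta(P))$ for all $P$.

Under a given $\Gamma$, the condition that the body of a clause holds and its head fails is an STP formula.
So Lemma~\ref{lem:sat} decides whether $\Gamma$ satisfies the clause.
If a definite clause with head $P(\seq y)$ fails, the lemma also gives a violating assignment $\theta$, and we call $(P,\theta\seq y)$ a \emph{counterexample} to $\Gamma$.
A true body stays true when the relations grow. Hence every counterexample $(P,\seq s)$ from $\CHC_D$ satisfies
\begin{equation}
\label{eq:cex}
\seq s\in\lang(\Delta(P))\quad\text{for every CSTP-model $\Delta$ of $\CHC_D$ with $\Gamma\le\Delta$.}
\end{equation}

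We can now prove the main theorem.

\begin{theorem}
\label{th:main}
Given a system $\CHC$ of CHCs over words,
\begin{enumerate}
\item[\textup{(i)}] $\CHC_D$ has a least CSTP-model, which can be computed; and
\item[\textup{(ii)}] one can decide whether $\CHC$ has a CSTP-model.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), run the following procedure.
\begin{quote}
$\Gamma(P)\gets\{\bot\}$ for every predicate $P$;\\
\textbf{while} $\Gamma$ is not a model of $\CHC_D$ \textbf{do}\\
\hspace*{1.5em}compute a counterexample $(P,\seq s)$ to $\Gamma$;\\
\hspace*{1.5em}pick $t\in\Gamma(P)$ with $\seq s\notin\lang(t)$;\\
\hspace*{1.5em}$\Gamma(P)\gets(\Gamma(P)\setminus\{t\})\cup\Next(t,\seq s)$;\\
\textbf{return} $\Gamma$
\end{quote}

\emph{Termination.}
Let $n$ be the largest arity, and let $N_k$ count the pairs $(P,t)$ with $t\in\Gamma(P)$ of rank $k$.
By Lemma~\ref{lem:basic}, all ranks lie between $-1$ and $n$.
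Each round removes one conjunct and adds finitely many of higher rank.
So $(N_{-1},N_0,\ldots,N_n)$ decreases lexicographically, and the procedure returns a CSTP-model of $\CHC_D$.

\emph{Leastness.}
Let $\Delta$ be any CSTP-model of $\CHC_D$. We show that the loop maintains the following invariant:
\begin{equation}
\label{eq:inv}
\text{for every $P$ and every $u\in\Delta(P)$, there is $t\in\Gamma(P)$ with $t\sqsubseteq u$.}
\end{equation}
It holds initially because $\bot\sqsubseteq u$, and it implies $\Gamma\le\Delta$.
Suppose it holds before a round that uses $(P,\seq s)$ and removes $t$.
Only the conjuncts $u\in\Delta(P)$ with $t\sqsubseteq u$ can be affected.
For each of them, \eqref{eq:cex} gives $\seq s\in\lang(u)$, so Lemma~\ref{lem:next} supplies $t'\sqsubseteq u$ among the added conjuncts.
Thus \eqref{eq:inv} is preserved, and the returned model satisfies $\Gamma\le\Delta$.

For (ii), a goal clause that holds under $\Delta$ also holds under every $\Gamma\le\Delta$.
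So $\CHC$ has a CSTP-model exactly when the model from (i) satisfies the goal clauses, which Lemma~\ref{lem:sat} decides.
\end{proof}

\begin{remark}
Theorem~\ref{th:weq} serves only to check individual candidates, as it does in~\cite{KSSY}.
It plays no part in bounding the search.
Some such result is unavoidable, since the single clause $v=w\imp\false$ has a model exactly when the equation $v=w$ has no solution. \qed
\end{remark}

\section{Extensions and Variations}
\label{sec:ext}

This section applies Lemma~\ref{lem:next} in two other ways. Neither is needed for Theorem~\ref{th:main}.

\subsection{Models without Conjunction}

An \emph{STP-model} is a model that assigns a single STP or $\bot$ to each predicate.
Branching over $\Next(t,\seq s)$, instead of conjoining its members, gives~\cite[Theorem~5.2]{KSSY}.

\begin{theorem}
One can decide whether a given system $\CHC$ of CHCs over words has an STP-model.
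\end{theorem}
\begin{proof}
Build a tree of interpretations whose root assigns $\bot$ to every predicate.
Models of $\CHC_D$ are leaves.
At any other node $\Gamma$, compute a counterexample $(P,\seq s)$, and form the children by replacing $\Gamma(P)$ with each member of $\Next(\Gamma(P),\seq s)$.
Every edge raises one rank, so this finitely branching tree is finite.

Suppose $\Delta$ is an STP-model of $\CHC$.
The root satisfies $\Gamma(P)\sqsubseteq\Delta(P)$ for all $P$.
By \eqref{eq:cex} and Lemma~\ref{lem:next}, a node with this property is either a model of $\CHC_D$ or has a child with the same property.
So some node $\Gamma\le\Delta$ is a model of $\CHC_D$, and therefore of $\CHC$.
It suffices to test every node against $\CHC$.
\end{proof}

\subsection{Ascending Chains}

The convergence property on which the proof in~\cite{KSSY} rests can be recovered from ours.

\begin{theorem}
\label{th:acc}
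Let $n\ge1$. Every $X\subseteq(\Sigma^*)^n$ has a finite subset $M$ such that every $n$-ary CSTP language that includes $M$ includes $X$.
In particular, there is no infinite strictly ascending chain of $n$-ary CSTP languages.
\end{theorem}
\begin{proof}
Start from $\gamma=\{\bot\}$.
While there is some $\seq s\in X\setminus\lang(\gamma)$, replace a conjunct $t$ with $\seq s\notin\lang(t)$ by $\Next(t,\seq s)$.
This stops by the same rank argument. Let $M$ be the set of tuples used.
If $\delta$ is a CSTP with $M\subseteq\lang(\delta)$, Lemma~\ref{lem:next} shows that at every stage each $u\in\delta$ has some $t\in\gamma$ with $t\sqsubseteq u$.
At the end, therefore, $X\subseteq\lang(\gamma)\subseteq\lang(\delta)$.
For the last claim, take $X$ to be the union of the chain and observe that some member includes $M$.
\end{proof}

\section{Related Work}
\label{sec:rel}

\subsection{Solvable Tuple Patterns}

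The closest work is~\cite{KSSY}.
Besides its definitions and results, we take from it the encoding of non-membership by word equations and the step from least models to decidability.
Its appendix also erases variables, and it orders the normalized outputs of the learner lexicographically after grouping them by number of variables.
Our termination measure is a form of that order.
There, the decrease has to be proved by comparing runs of the learner on different samples.
Here it is part of the definition of $\Next$, and Lemma~\ref{lem:next} shows that so coarse a replacement loses no model.
The learner retains an advantage that our procedure lacks: it finds a single STP in polynomial time and supports a practical solver.

\subsection{Learning Languages from Positive Samples}

Bounding a pattern by the length of a word that it generates goes back to Angluin~\cite{Angluin}, who considered nonempty substitutions.
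Lemma~\ref{lem:next} applies this bound to one variable at a time.
Theorem~\ref{th:acc} is a finiteness property of the kind introduced by Wright~\cite{Wright} as finite elasticity.
The learnability of erasing patterns with a bounded number of variables is usually traced to that work, and we do not claim as new the idea that such a bound forces convergence.
Without the bound, erasing pattern languages over two letters are not learnable from positive data~\cite{Reidenbach}.

\subsection{Computing Strongest Invariants}

Houdini~\cite{Houdini} removes refuted conjuncts from a fixed finite set.
Shapiro~\cite{Shapiro} replaces a refuted hypothesis by its refinements.
Frenkel, Chajed, Padon, and Shoham~\cite{FCPS} compute strongest invariants in finite first-order languages by weakening refuted formulas along a syntactic subsumption order.
Our loop follows this scheme, with erasure as the order.
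Our language is infinite, however, so the counterexample is used to bound the size of the replacements, which are not required to satisfy it.
Ranzato~\cite{Ranzato} gives a general decidability criterion based on computable best approximations and the ascending chain condition.
The proof of Theorem~\ref{th:main} does not need to establish either of these first.

\section{Conclusions}
\label{sec:conc}

We have reproved, without a learning algorithm, that the existence of a CSTP-model is decidable for CHCs over words with STP formulas as constraints.
Apart from the decidability of solvability, the proof uses three properties of STPs: their rank is bounded by their arity, they are closed under erasure, and their complements are expressible by word equations.
It would be interesting to find larger classes of patterns with these properties, and to determine the complexity of the decision problem.

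\appendix
\section{Proof of Lemma~\ref{lem:sat}}
\label{sec:proofs}

Write $v\dl w$ for ``$v$ and $w$ are two different letters''.
Call a formula \emph{positive} if it is built with $\land$, $\lor$, and $\exists$ from equations and $\#$-atoms.
We translate STP formulas into positive ones and then decide those.
All quantified variables below are fresh.

\paragraph{Translation.}
Since $\Sigma$ has at least two letters, ``$v$ is not a prefix of $w$'' is expressed by
\[
v\not\preceq w\ :\equiv\ \exists c,d,x,y,z.\ c\dl d\land\bigl(v=wcy\lor(v=xcy\land w=xdz)\bigr).
\]
The mirror image of this formula handles suffixes.
The atom $v\ne w$ becomes $v\not\preceq w\lor w\not\preceq v$.
For $t=(p_1,\ldots,p_n)$, the atom $\seq w\in\lang(t)$ becomes $\bigwedge_i w_i=p_i$, with the variables of $t$ existentially quantified.

For $\seq w\notin\lang(t)$, find a sequence of cancellations that makes $t$ trivial, and use induction on its length.
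If $t$ is trivial, the atom is equivalent to $\bigvee_{j:\,p_j=\epsilon}w_j\ne\epsilon$, where an empty disjunction is written as the false equation $a=\epsilon$.
Otherwise let $t\leadsto t'$ be the first cancellation. By symmetry, assume that it removes a prefix $q$ of $p_j$.
Let $v$ be $q$, $w_i$, or $w_i^R$, according as $q$ is a letter, $p_i$, or $p_i^R$.
Write $\seq w[j\mapsto z]$ for $\seq w$ with its $j$-th component replaced by $z$.
The cancellation leaves every component other than the $j$-th unchanged.
So $\seq w\in\lang(t)$ holds exactly when $w_j=vz$ and $\seq w[j\mapsto z]\in\lang(t')$ for some $z$.
At most one $z$ satisfies $w_j=vz$, and hence
\[
\seq w\notin\lang(t)\iff v\not\preceq w_j\ \lor\ \exists z.\,\bigl(w_j=vz\land\seq w[j\mapsto z]\notin\lang(t')\bigr).
\]
The induction hypothesis translates the last atom.

\paragraph{Decision.}
The quantifiers of a positive formula can be dropped without affecting satisfiability.
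If $\Sigma$ is finite, replace $v\dl w$ by $\bigvee_{a\ne b}(v=a\land w=b)$ and apply Theorem~\ref{th:weq}.

If $\Sigma$ is infinite, let $m$ be the number of $\#$-atoms, and let $A$ consist of the letters of the formula and $2m+1$ further letters.
In a solution over $\Sigma$, the true $\#$-atoms involve a set $B$ of at most $2m$ letters.
Choose a map $\Sigma\to A$ that fixes the letters of the formula and is injective on $B$.
Applied letter by letter, it commutes with concatenation and reversal, so it keeps every true atom true.
As the formula is positive, this gives a solution over $A$.
Conversely, a solution over $A$ is a solution over $\Sigma$, so we are back in the finite case.

When a solution exists, enumerating assignments over the finite alphabet finds one.
Its restriction to the original variables satisfies the original formula. \qed

\end{document}
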